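# A Short Proof that Updated Lower Expectations for Imprecise Continuous-Time Hidden Markov Chains are Efficiently Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krak, De Bock and Siebes (2017) gave a polynomial runtime algorithm for the lower expectation of a function of the state of an *imprecise continuous-time hidden Markov chain*, given discrete or continuous observations. We prove their result directly from the definition of the model, under the same assumptions. The argument rests on one derivative, which is non-negative for every process in the model and arbitrarily small for an explicit one. No earlier theorem about imprecise Markov chains is needed. In a separate supplement, we also bound the effect of numerical errors on the final answer.

## 1. Introduction

An *imprecise continuous-time Markov chain* (ICTMC) describes a finite-state system whose transition rates are only known to lie in a given set. Within that set, the rates may change with time and with the past. If the state is only seen through noisy outputs, one obtains an *imprecise continuous-time hidden Markov chain* (ICTHMC).

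The basic inference problem is to find the greatest lower bound on the expectation of $f(X_s)$, given finitely many outputs. The main result of Krak et al. (2017) solves it by bisection. Each step is a backward recursion over the observation times that can be evaluated in polynomial time. We give a simpler proof of this result, which is Theorem 6 below. The proofs are in the appendix.

### 1.1 Related Work

The original proof has three parts, and we shorten each of them.

First, it imports the main theory of Krak et al. (2016). This includes the law of iterated lower expectations, which rests on recombining arbitrary processes. It also includes the construction of a lower transition operator through refining partitions, and its identification with a conditional lower expectation. We replace all of this by two short lemmas: one differentiates an ordinary expectation, and the other builds a process from finitely many rate matrices. This is the principal simplification.

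Second, it studies the continuity, concavity, strict monotonicity and roots of the function to which bisection is applied. We need only the sign of this function, which follows in two lines.

Third, it verifies two coupled recursions by induction, with a sign distinction at every time point. We carry the only signed factor as a terminal constant, so that every step multiplies by a non-negative function.

The individual ideas have precedents. Our derivative calculation is the verification argument of optimal control, used for finite-state chains by Miller (1968). The differential equation (2) was brought to ICTMC's by Škulj (2015); see also Nendel (2018). Handling null events through limits of positive perturbations is familiar from Kreps and Wilson (1982). The sign test is a known form of the generalised Bayes' rule (Walley, 1991; De Bock, 2015, Section 2.7.3), and the bisection is Lavine's (1991) algorithm. Češka et al. (2026) use a similar reduction for Markov decision processes. Formula (6) has the shape of the discrete-time algorithm of de Cooman et al. (2010), and related recursions were developed by T'Joens et al. (2019) and De Bock et al. (2021). What we contribute is the short route from the definition of the model to the algorithm, together with the supplementary Proposition 7.

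## 2. Preliminaries

Let $\mathcal X$ be a finite state space and $\mathcal L(\mathcal X)$ the real functions on it, with the pointwise order and the maximum norm. Matrices carry the induced norm. We identify numbers with constant functions and write $h^\pm:=\max\{\pm h,0\}$. An operator $A$ is *homogeneous* if $A(ch)=cAh$ for all $c\ge0$.

### 2.1 Imprecise Continuous-Time Markov Chains

A *history* is an event $H=(X_w=x_w)$, where $w$ is a finite, possibly empty, set of time points. A *stochastic process* $P$ specifies probabilities conditional on every history, including those of probability zero; Appendix A has the formal definition. If $a<b$ and $H$ lies strictly before $a$, we let
$$T_{a,H}^b(x,y):=P(X_b=y\mid H,X_a=x).$$

A *rate matrix* has non-negative off-diagonal entries and zero row sums. We fix a non-empty set $\mathcal M$ of probability mass functions on $\mathcal X$, and a non-empty, bounded, convex set $\mathcal Q$ of rate matrices. We assume that $\mathcal Q$ has *separately specified rows*: choosing each row from some member of $\mathcal Q$ gives another member. Neither set needs to be closed. Fix $q>0$ with $\|Q\|\le q$ for all $Q\in\mathcal Q$.

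**Definition 1** (Krak et al., 2016). *The ICTMC $\mathbb P$ consists of the stochastic processes $P$ with $P(X_0)\in\mathcal M$ such that, for every $t\geq0$ and every history $H$ strictly before $t$, the quotients*
$$\frac{T_{t,H}^{t+\Delta}-I}{\Delta}\qquad\text{and, if }t>0,\qquad\frac{T_{t-\Delta,H}^{t}-I}{\Delta}\tag{1}$$
*remain bounded as $\Delta\downarrow0$ and have all their accumulation points in $\mathcal Q$.*

We write $\underline{\mathbb E}$ and $\overline{\mathbb E}$ for the infimum and supremum of $\mathbb E_P$ over $P\in\mathbb P$.

### 2.2 Computing Lower Expectations

Define
$$[\underline Qh](x):=\inf_{Q\in\mathcal Q}[Qh](x),\qquad \underline{\mathbb E}_{\mathcal M}[h]:=\inf_{p\in\mathcal M}\sum_xp(x)h(x).$$
As in Krak et al. (2017), runtime statements count arithmetic operations and assume that these two maps can be evaluated in polynomial time.

The operator $\underline Q$ is homogeneous and $q$-Lipschitz. By the Picard–Lindelöf theorem,
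$$\frac{\mathrm d}{\mathrm dr}\,\underline T_rh=\underline Q\,\underline T_rh,\qquad \underline T_0h=h\tag{2}$$
has a unique continuously differentiable solution on $[0,\infty)$. Uniqueness implies that $\underline T_r$ is homogeneous.

The next two propositions are essentially known (Krak et al., 2016, Sections 8 and 9). We prove both from scratch. The first says that states can be eliminated one at a time, starting from the last.

**Proposition 2.** *Let $0=t_0<\dots<t_n$ and $F_n:\mathcal X^{n+1}\to\mathbb R$. For $i=n,\dots,1$, put*
$$F_{i-1}(x_0,\dots,x_{i-1}):=\big[\underline T_{t_i-t_{i-1}}F_i(x_0,\dots,x_{i-1},\cdot)\big](x_{i-1}).$$
*Then $\underline{\mathbb E}[F_n(X_{t_0},\dots,X_{t_n})]=\underline{\mathbb E}_{\mathcal M}[F_0]$.*

**Proposition 3.** *Let $r>0$, $N\in\mathbb N$ and $\Delta:=r/N$. If $q\Delta\le1$, then*
$$\big\|\underline T_rh-(I+\Delta\underline Q)^Nh\big\|\le\tfrac12q^2r\Delta\|h\|.$$

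In particular, $\underline T_rh=\lim_N(I+\frac rN\underline Q)^Nh$, which is the quantity that Krak et al. (2017) denote by $\underline{\mathbb E}_{\mathcal Q}[h(X_{t+r})\mid X_t]$.

## 3. Imprecise Continuous-Time Hidden Markov Chains

An *output model* gives, for each state $x$, a finitely additive probability $P_{\mathcal Y|\mathcal X}(\cdot\mid x)$ on an algebra of subsets of an arbitrary set $\mathcal Y$. Outputs $Y_t$ are observed at a finite set of times $u$. We consider events $O_u=\prod_{t\in u}O_t$, with each $O_t$ in this algebra.

**Definition 4.** *The ICTHMC is obtained by extending each $P\in\mathbb P$ to the outputs through*
$$P(Y_u\in O_u,X_w=x_w):=P(X_w=x_w)\prod_{t\in u}P_{\mathcal Y|\mathcal X}(O_t\mid x_t)\qquad\text{for finite }w\supseteq u.$$

## 4. Updating the Model

Fix $f\in\mathcal L(\mathcal X)$ and a time $s\ge0$, which may lie before, among or after the observation times.

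### 4.1 Observed Events

Suppose that we observe $Y_u\in O_u$. Let $g_t(x):=P_{\mathcal Y|\mathcal X}(O_t\mid x)$ and
$$W:=\prod_{t\in u}g_t(X_t).\tag{3}$$
Summing over the states in Definition 4 gives $P(Y_u\in O_u)=\mathbb E_P[W]$. When this is positive, it also gives the updated expectation of $f(X_s)$ as
$$\mu_P:=\frac{\mathbb E_P[Wf(X_s)]}{\mathbb E_P[W]}.\tag{4}$$
The *updated lower expectation* is defined when $\overline{\mathbb E}[W]>0$, by
$$\mu_*:=\inf\{\mu_P:P\in\mathbb P,\ \mathbb E_P[W]>0\}.\tag{5}$$

### 4.2 Point Observations

For an observation $Y_u=y_u$ of continuous outputs, Krak et al. (2017) take events $O_u^j$ that shrink to $y_u$. Writing $W^j$ for the corresponding products (3), they assume that $W^j/\lambda_j$ has a finite pointwise limit $W$ for some constants $\lambda_j>0$. Typically, $W$ is a product of densities.

In any case, $W$ again has the form (3) with $g_t\ge0$. This is trivial if $W=0$. Otherwise, scale each factor of $W^j$ to have maximum one, and pass to a subsequence along which all factors converge. The remaining scalar tends to $\max W$.

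The updated expectation under $P$ is defined as the limit of those given $O_u^j$. Since expectations here are finite sums, this limit is (4) whenever $\mathbb E_P[W]>0$. The updated lower expectation is defined when $\underline{\mathbb E}[W]>0$, as the infimum of these limits. So it is again given by (5), and we can treat both kinds of observation together.

## 5. Inference Algorithms

### 5.1 The Generalised Bayes' Rule as a Sign Test

Let $G(\mu):=\underline{\mathbb E}[W(f(X_s)-\mu)]$.

**Proposition 5.** *If $\overline{\mathbb E}[W]>0$, then $G(\mu)\ge0$ if and only if $\mu\le\mu_*$.*

### 5.2 Functions on a Single Time Point

List $u\cup\{0,s\}$ as $0=t_0<\dots<t_n$, with $s=t_k$. Write $g_i:=g_{t_i}$ if $t_i\in u$, and $g_i:=1$ otherwise. Scaling $g_i$ by a positive constant changes neither $\mu_*$ nor the sign of $G$, so we take $0\le g_i\le1$. Define
$$L_ih:=\underline T_{t_i-t_{i-1}}(g_ih),\qquad \underline\beta:=L_{k+1}\cdots L_n1,\qquad\overline\beta:=-L_{k+1}\cdots L_n(-1),$$
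where an empty composition is the identity.

**Theorem 6.** *For either kind of observation, the following hold.*

*(i) For every $h\in\mathcal L(\mathcal X)$,*
$$\underline{\mathbb E}[Wh(X_s)]=\underline{\mathbb E}_{\mathcal M}\Big[g_0\,L_1\cdots L_k\big(h^+\underline\beta-h^-\overline\beta\big)\Big].\tag{6}$$

*(ii) Two evaluations of (6) decide whether the updated lower expectation is defined. If it is, bisection finds it to within any $\epsilon>0$, using at most $\lceil\log_2(1+(\max f-\min f)/\epsilon)\rceil$ further evaluations.*

*(iii) For any $\eta>0$, (6) can be evaluated to within $\eta\|h\|$ in polynomial time. It takes one application of $\underline{\mathbb E}_{\mathcal M}$ and at most $2(n+qt_n)+(qt_n)^2/\eta$ applications of $\underline Q$.*

Upper expectations follow by changing signs. Formula (6) is the recursion of Krak et al. (2017, Section 5.2) in unrolled form. After time $s$, their two sequences are the two runs that produce $\underline\beta$ and $\overline\beta$; before time $s$, only one sequence contributes. Note that $\underline\beta$ and $\overline\beta$ need only be computed once.

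### 5.3 A Supplement on Inexact Evaluations

Theorem 6 measures runtime as Krak et al. (2017) do: bisection steps are counted for exact values of $G$, and evaluations are costed for a given absolute accuracy. This leaves open how evaluation errors affect the final answer, because $G$ can be exponentially small in $n$. The following additional guarantee is not in their paper and is not used for Theorem 6.

**Proposition 7.** *Suppose that $\overline{\mathbb E}[W]>0$ and $0\le f\le1$. Given $\epsilon\in(0,1)$ and $B\in\mathbb N$, one can compute, in time polynomial in $|\mathcal X|$, $n$, $qt_n$, $B$ and $1/\epsilon$, a number $\hat\mu$ such that*
$$\mu_*-2\epsilon\le\hat\mu\le\mu_P+2\epsilon\qquad\text{for all }P\in\mathbb P\text{ with }\mathbb E_P[W]\ge2^{-B}.$$
*In particular, $|\hat\mu-\mu_*|\le2\epsilon$ if $\underline{\mathbb E}[W]\ge2^{-B}$.*

## 6. Conclusions and Future Work

The inference algorithm for ICTHMC's follows from a verification argument on one time interval, homogeneity, and a sign test. The proof also locates the role of the convexity of $\mathcal Q$: it is used only in Lemma 9, where conditioning on an incomplete history averages the rates. When $\underline{\mathbb E}[W]=0$, it would be useful to know for which models a sufficient value of $B$ in Proposition 7 can be bounded in advance.

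## Appendix A. Extended Preliminaries

Following Krak et al. (2016, Section 4), we work on a set of paths in which every history is non-empty. A stochastic process assigns a number $P(A\mid H)$ to each history $H=(X_w=x_w)$ and each event $A$ that depends on finitely many times in or after $w$. It must be *coherent*: for finitely many such pairs $(A_j,H_j)$ and any reals $c_j$, the gain
$$\sum_jc_j\,\mathbb I_{H_j}\big(P(A_j\mid H_j)-\mathbb I_{A_j}\big)$$
has a non-negative maximum on $\bigcup_jH_j$. Coherence entails the usual sum and product rules of probability.

An ordinary probability under which all histories have positive probability is coherent, because the gain has mean zero and vanishes outside $\bigcup_jH_j$. Pointwise limits of coherent assignments are coherent, because the maximum is taken over finitely many affine functions of the numbers $P(A_j\mid H_j)$.

## Appendix B. Proofs of the Results in Section 2

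A *schedule* is a right-continuous function $t\mapsto Q_t\in\mathcal Q$ that is piecewise constant with finitely many pieces. It defines an ordinary Markov chain, whose transition matrices are products of matrix exponentials.

**Lemma 8.** *Let $0\le a<b$ and $h\in\mathcal L(\mathcal X)$.*

*(a) If $P\in\mathbb P$ and the history $H$ ends with $X_a=x$, then $\mathbb E_P[h(X_b)\mid H]\ge[\underline T_{b-a}h](x)$.*

*(b) For every $\epsilon>0$, there is a schedule on $[a,b)$ whose chain satisfies, for all $x$,*
$$\mathbb E[h(X_b)\mid X_a=x]\le[\underline T_{b-a}h](x)+\epsilon(b-a).$$

**Proof.** Let $v_t:=\underline T_{b-t}h$, let $\alpha_t$ be the row vector $P(X_t=\cdot\mid H)$, and put $\varphi(t):=\alpha_tv_t$. Then $\varphi(a)=[\underline T_{b-a}h](x)$ and $\varphi(b)=\mathbb E_P[h(X_b)\mid H]$.

For $a<t<t'$ we have $\alpha_{t'}=\alpha_tT_{t,H}^{t'}$. The same holds for $t=a$ with the last entry of $H$ omitted. Since the quotients (1) are bounded, $\varphi$ is continuous on $[a,b]$. For $t\in(a,b)$,
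$$\frac{\varphi(t+\Delta)-\varphi(t)}\Delta=\alpha_t\left(\frac{T_{t,H}^{t+\Delta}-I}\Delta\,v_{t+\Delta}+\frac{v_{t+\Delta}-v_t}\Delta\right).$$
By Definition 1 and (2), this is bounded as $\Delta\downarrow0$, and each accumulation point equals
$$\alpha_t\big(Qv_t-\underline Qv_t\big)\ge0\tag{7}$$
for some $Q\in\mathcal Q$. A continuous function with non-negative lower right Dini derivative is non-decreasing. This proves (a).

For (b), take a partition of $[a,b]$. At the left endpoint $r$ of each cell, choose $Q\in\mathcal Q$ row by row so that $Qv_r\le\underline Qv_r+\epsilon/2$, and use it throughout that cell. Both $Q$ and $\underline Q$ are $q$-Lipschitz, and $v$ is uniformly continuous. So, for a fine enough partition, $Q_tv_t\le\underline Qv_t+\epsilon$ for all $t$. For this chain started in $x$, the derivative $\varphi'(t)$ inside each cell is (7) with $Q=Q_t$, and is thus at most $\epsilon$. Integrating gives (b). ∎

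Next we check that the model allows the schedule to depend on finitely many past states.

**Lemma 9.** *Let $p\in\mathcal M$, $0=t_0<\dots<t_n<t_{n+1}=\infty$ and $Z_i:=(X_{t_0},\dots,X_{t_i})$. For each $i\le n$ and $z\in\mathcal X^{i+1}$, let $Q^z_t$ be a schedule on $[t_i,t_{i+1})$. Then some $P\in\mathbb P$ has $P(X_0)=p$ and, given $Z_i=z$, follows the chain with schedule $Q_t^z$ from $t_i$ to $t_{i+1}$.*

**Proof.** Let $J$ be the rate matrix whose off-diagonal entries are one. For $\delta\in(0,1)$, replace $p$ by $(1-\delta)p+\delta/|\mathcal X|$ and each $Q_t^z$ by $Q_t^z+\delta J$. Running these chains one after another gives an ordinary probability $P_\delta$ under which every history has positive probability.

Its finite-dimensional probabilities are finite sums of products of initial probabilities and entries of matrix exponentials, so they are entire functions of $\delta$. Hence $P_\delta(A\mid H)$ is meromorphic in $\delta$. It is bounded for $\delta\in(0,1)$, so it has a limit $P(A\mid H)$ as $\delta\downarrow0$. By Appendix A, $P$ is a stochastic process. By continuity, it has the required initial distribution and evolution.

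Now fix one of the quotients (1). For small $\Delta$, its time interval lies in one fixed $[t_i,t_{i+1}]$, and on its interior each schedule has a fixed value $Q^z$, $z\in\mathcal X^{i+1}$. Condition additionally on $Z_i$ under $P_\delta$, and let $\delta\downarrow0$. This shows that row $x$ of the transition matrix is a convex combination of the rows $e^{\Delta Q^z}(x,\cdot)$. The quotient is therefore within $O(\Delta)$ of the set
$$\big\{Q:\ Q(x,\cdot)\in\operatorname{conv}\{Q^z(x,\cdot):z\in\mathcal X^{i+1}\}\text{ for all }x\big\}.$$
This set is compact. It is contained in $\mathcal Q$, because $\mathcal Q$ is convex and has separately specified rows. Hence $P\in\mathbb P$. ∎

**Proof of Proposition 2.** For any $P\in\mathbb P$, Lemma 8(a) gives $\mathbb E_P[F_{i+1}(Z_{i+1})\mid Z_i=z]\ge F_i(z)$. Averaging over $z$, we get
$$\mathbb E_P[F_n(Z_n)]\ge\dots\ge\mathbb E_P[F_0(X_0)]\ge\underline{\mathbb E}_{\mathcal M}[F_0].$$
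Conversely, choose $p\in\mathcal M$ that attains $\underline{\mathbb E}_{\mathcal M}[F_0]$ to within $\epsilon$. For $i<n$ and $z\in\mathcal X^{i+1}$, take the schedule of Lemma 8(b) for $h=F_{i+1}(z,\cdot)$. After $t_n$, take any constant schedule. The process of Lemma 9 then has $\mathbb E_P[F_n(Z_n)]\le\underline{\mathbb E}_{\mathcal M}[F_0]+\epsilon(1+t_n)$, and $\epsilon>0$ is arbitrary. ∎

**Proof of Proposition 3.** Proposition 2, applied with a point mass as the only initial distribution, shows that $[\underline T_th](x)$ is an infimum of expectations of $h$. So $\|\underline T_th\|\le\|h\|$. By (2), the derivative of $t\mapsto\underline T_th$ is then $q^2\|h\|$-Lipschitz, whence
$$\|\underline T_{t+\Delta}h-(I+\Delta\underline Q)\underline T_th\|\le\tfrac12q^2\Delta^2\|h\|.$$
The operator $I+\Delta\underline Q$ is the lower envelope of the stochastic matrices $I+\Delta Q$, so it is $1$-Lipschitz. The total error is therefore at most the sum of these $N$ one-step errors. ∎

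## Appendix C. Proofs of the Results in Sections 5.1 and 5.2

**Proof of Proposition 5.** The inequality $G(\mu)\ge0$ says that $\mathbb E_P[Wf(X_s)]\ge\mu\,\mathbb E_P[W]$ for every $P\in\mathbb P$. If $\mathbb E_P[W]=0$, both sides vanish because $W\ge0$. For every other $P$, it says that $\mu_P\ge\mu$. ∎

**Proof of Theorem 6.** (i) Let $W_i:=\prod_{j\le i}g_j(x_j)$ and apply Proposition 2 to $F_n=W_nh(x_k)$. Since $W_{i-1}\ge0$, homogeneity shows that eliminating $x_i$ turns $W_iv(x_i)$ into $W_{i-1}[L_iv](x_{i-1})$, for any $v$. While we eliminate $x_n,\dots,x_{k+1}$, the number $c:=h(x_k)$ is a constant. Hence, again by homogeneity,
$$F_k=W_k\,[L_{k+1}\cdots L_nc](x_k)=W_k\,\big[h^+\underline\beta-h^-\overline\beta\big](x_k).$$
Eliminating $x_k,\dots,x_1$ gives (6).

(ii) Taking $h=1$ and $h=-1$ gives $\underline{\mathbb E}[W]$ and $-\overline{\mathbb E}[W]$, which decide whether the update is defined. If it is, then $\mu_*\in[\min f,\max f]$ by (4). By Proposition 5, evaluating (6) with $h=f-\mu$ at the midpoint $\mu$ of the current interval tells us which half contains $\mu_*$.

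(iii) If $t_n=0$, there is nothing to approximate. Otherwise, let $\Delta:=\min\{1/q,\,2\eta/(q^2t_n)\}$. Replace each $\underline T_{t_i-t_{i-1}}$ by its approximation from Proposition 3 with $\lceil(t_i-t_{i-1})/\Delta\rceil$ steps. These steps, multiplication by $g_i$, and $\underline{\mathbb E}_{\mathcal M}$ are all $1$-Lipschitz and map zero to zero. So $\underline\beta$ and $\overline\beta$ have norm at most one and error at most $\frac12q^2\Delta(t_n-s)$. Since $h^++h^-=|h|$, the error in (6) is at most
$$\tfrac12q^2\Delta(t_n-s)\|h\|+\tfrac12q^2\Delta s\|h\|\le\eta\|h\|.$$
Each interval is traversed at most twice, so there are at most $2(n+t_n/\Delta)\le2(n+qt_n)+(qt_n)^2/\eta$ steps. ∎

This completes the proof of the main result.

## Appendix D. Proof of the Supplement in Section 5.3

**Proof of Proposition 7.** The idea is to use a geometric time grid, on which discretisation errors act as small relative changes in $f-\mu$. If $n=0$, then (6) can be evaluated exactly, so let $n\ge1$. Rescale time so that $q=1$. Insert time points with $g_i=1$ until all gaps are at most $1/2$; this increases $n$ by at most $2qt_n$. Then $R:=I+\underline Q$ is monotone, homogeneous and $1$-Lipschitz. Take the least $K\in\mathbb N$ with
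$$\eta:=n2^{n+3-K}\le2^{-B-1}\epsilon,$$
and put $m:=nK^2$ and $\gamma:=1+\epsilon/(2m)$, so that $\gamma^m\le1+\epsilon$.

*The scheme.* Consider a gap of length $\tau$. Let $\hat\rho$ denote $\rho\in(0,\tau]$ rounded up to the grid $\{\tau\gamma^{-l}:l\ge0\}$, and let $r_0$ be the largest grid point not exceeding $2^{-K}$. Starting from $V_0=U_0=0$, define
$$V_{j+1}(r):=I+\int_0^rRV_j(\rho)\,\mathrm d\rho,\qquad U_{j+1}(r):=I+\int_0^rRU_j(\hat\rho)\,\mathrm d\rho.$$
For grid points $r\ge r_0$, define $\tilde U_j(r)$ like $U_j(r)$, but with integrals starting at $r_0$. Using cumulative sums, $\tilde U_K(\tau)h$ takes $O(K^2m/\epsilon)$ applications of $\underline Q$. By induction, all these operators are monotone, homogeneous and $2$-Lipschitz.

By (2), $e^r\underline T_r$ is a fixed point of the first recursion, which contracts distances by a factor $1/2$. Omitting $(0,r_0)$ adds an error of at most $2r_0\|h\|$ per iteration, and earlier errors are again halved. Therefore
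$$\|V_K(\tau)h-e^\tau\underline T_\tau h\|\le2^{1-K}\|h\|,\qquad\|U_K(\tau)h-\tilde U_K(\tau)h\|\le2^{2-K}\|h\|.\tag{8}$$

*Relative errors.* Let $\theta h:=\max\{\gamma h,h/\gamma\}$. This is a pointwise increasing bijection with $\theta h\ge h$. For monotone homogeneous operators, write $A\approx_jA'$ if $A\le A'\theta^j$ and $A'\le A\theta^j$. This relation is preserved by sums and integrals, and its indices add when relations are chained. Because $\theta A\le A\theta$, they also add under composition. Moreover, $\kappa A\approx_1A$ for $\kappa\in[1,\gamma]$.

For such $\kappa$, we have
$$V_{j+1}(\kappa r)=I+\int_0^r\kappa RV_j(\kappa\rho)\,\mathrm d\rho,$$
so $V_j(\kappa r)\approx_jV_j(r)$ by induction. Since $\hat\rho/\rho\in[1,\gamma]$ and $j^2+j\le(j+1)^2$, a second induction gives $U_j(r)\approx_{j^2}V_j(r)$.

Let $G_V(\mu)$, $G_U(\mu)$ and $\tilde G(\mu)$ be (6) for $h=f-\mu$, with each $\underline T_\tau$ replaced by $V_K(\tau)$, $U_K(\tau)$ and $\tilde U_K(\tau)$, respectively. The inner function in (6) is $x\mapsto[L_{k+1}\cdots L_n(h(x))](x)$, and $\theta$ acts pointwise. So the indices of the $n$ gaps add up to $m$. For $\mu\in[0,1]$, the maps $\theta^{\pm m}$ move $f-\mu$ by at most $\epsilon$, and hence
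$$G_V(\mu+\epsilon)\le G_U(\mu)\le G_V(\mu-\epsilon).$$
For $\|h\|\le2$, exchanging one operator as in (8) changes (6) by at most $2^{n+2-K}$. After $2n$ such exchanges, we obtain
$$e^{t_n}G(\mu+\epsilon)-\eta\le\tilde G(\mu)\le e^{t_n}G(\mu-\epsilon)+\eta.$$

*Bisection.* Start from $[0,1]$ and let $\mu$ be the current midpoint. If $\tilde G(\mu)<-\eta$, make $\mu$ the upper endpoint. In that case $G(\mu+\epsilon)<0$, so $\mu>\mu_*-\epsilon$ by Proposition 5. Otherwise, make $\mu$ the lower endpoint. Every $P$ with $\mathbb E_P[W]\ge2^{-B}$ then satisfies
$$\mathbb E_P[W](\mu_P-\mu+\epsilon)\ge G(\mu-\epsilon)\ge-2\eta,$$
so $\mu\le\mu_P+2\epsilon$. The initial endpoints satisfy the same bounds. Once the interval has length at most $\epsilon$, its lower endpoint is the required $\hat\mu$. ∎
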